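# Decomposing Tensors into Mercedes-Benz Frames from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the tensor power method for the sum of the $d$-th tensor powers of a Mercedes-Benz (regular simplex) frame in $\mathbb R^n$, where $n\ge2$, $d\ge3$ and $n+d\ge7$. The frame vectors are known to attract nearby starting vectors. We show that almost every starting vector converges to a frame vector, up to sign, if $n\le3$, if $n=4$ and $d$ is large, or if $d$ is even. For $n=2$ and odd $d$, the exceptional vectors form a Cantor set whose dimension we determine asymptotically. For all $n\neq3$ and all odd $d$ above an absolute constant, a random start fails to converge to its nearest frame line with probability $\big(\Theta(1)/(d\min\{n,\log d\})\big)^{\lceil n/2\rceil}$. For $n=3$ and odd $d$ this probability is zero.

## 1 Introduction

Write $S^d(\mathbb R^n)$ for the space of real symmetric tensors of order $d$ and dimension $n$. Each of its elements has a *symmetric decomposition* $T=\sum_i\lambda_iv_i^{\otimes d}$, and contracting with $d-1$ copies of a vector $x$ gives

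$$T\cdot x^{d-1}=\sum_i\lambda_i\langle v_i,x\rangle^{d-1}v_i .$$

When this is a multiple of $x\ne0$, we call $x$ an *eigenvector*. The *tensor power method* looks for eigenvectors by iterating

$$x\mapsto\frac{T\cdot x^{d-1}}{\|T\cdot x^{d-1}\|},$$

with the convention $0/0=0$. The *region of convergence* of a unit eigenvector consists of the starting vectors whose iterates tend to it. The eigenvector is *robust* if it is an interior point of this region.

For orthonormal $v_i$, positive $\lambda_i$ and $d\ge3$, almost every start leads to one of the $v_i$, up to sign [2]. This is what makes the method a decomposition algorithm, and it does not follow from robustness, which is a local property. We look for its analogue for the simplest overcomplete equiangular tight frames.

**Definition 1.1.** Unit vectors $v_1,\dots,v_{n+1}\in\mathbb R^n$ with pairwise inner products $-1/n$ form a *Mercedes-Benz frame*. The associated *Mercedes-Benz tensor* is

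$$T=v_1^{\otimes d}+\dots+v_{n+1}^{\otimes d},\qquad n\ge2,\ d\ge3 .$$

An index $i$ is the *leader* of $x$ if $|\langle v_i,x\rangle|>|\langle v_j,x\rangle|$ for all $j\ne i$. Equivalently, $\mathbb Rv_i$ is the unique frame line nearest to $x$.

**Example 1.2.** For $n=2$ the frame consists of three unit vectors at angles of $120^\circ$. The main theorem of [6] says that they are robust for $d\ge5$. For even $d\geq 6$ its proof also finds their regions of convergence, which are sectors. For odd $d$ it treats only an arc around each frame vector.

The power method for tensors built from frames was considered in [13]. Muller, Robeva and Usevich proved that the vectors of a Mercedes-Benz frame are robust whenever $n+d\ge7$ [12, Theorem 4.5]. Their global result [12, Theorem 4.6] concerns $n=2$ and even $d$, while for odd $d$ their computed regions show a fractal pattern. That there are no other robust eigenvectors was proved in [5] for $n=2$ and in [16] for all $n$. In odd order, knowing the fixed points does not settle convergence, because the iteration need not increase any objective and has periodic orbits.

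For order three, Anderson, Goyal and Rademacher [3] recover a simplex from random starts by a modified iteration in $\mathbb R^{n+1}$, which squares coordinates exactly. Sharan and Valiant [15] analyze random starts for sufficiently incoherent third-order tensors. We keep the iteration unmodified, let the order vary, and consider two problems.

**Problem 1.3.** Does the power method for a Mercedes-Benz tensor reach the frame from almost every start? What does the exceptional set look like?

**Problem 1.4.** In odd order, how likely is a random start to converge to the frame vector given by its leader?

In Section 2 we solve Problem 1.3 in the plane for all $d\ge5$, and we also treat complex starting vectors. In Section 3 we prove convergence almost everywhere for $n=3$ and $d\ge4$, for $n=4$ and large $d$, and for even $d$ with $n+d\ge7$. We also answer Problem 1.4 in every dimension for large odd $d$, with upper and lower bounds that agree up to the constant in the base. We do not decide Problem 1.3 for odd $d$ when $n\ge5$, or when $n=4$ and $d$ is small.

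## 2 Decomposing tensors into the planar Mercedes-Benz frame

### 2.1 The Tensor Power Method in Frame Coordinates

We start with notation that is valid in every dimension. Put

$$N=n+1,\qquad p=d-1,\qquad q=d-2 .$$

The coordinates $c_i=\langle v_i,x\rangle$ identify $\mathbb R^n$, isometrically up to scale, with $H=\{c\in\mathbb R^N:\sum c_i=0\}$. Up to the factor $N/n$, the vector $T\cdot x^{d-1}$ has coordinates

$$\Phi(c)_i=c_i^p-\mu,\qquad \mu=\frac1N\sum_jc_j^p. \tag{2.1}$$

Let $f$ be the induced map on lines through the origin. It commutes with permutations of the coordinates. For odd $d$ we have $T\cdot(\pm v_i)^{p}=(1-n^{-p})v_i$, so the iterates tend to $v_i$ exactly when their lines tend to $\mathbb Rv_i$.

The derivative $D\Phi(c)$ is the compression of $\operatorname{diag}(pc_i^q)$ to $H$. Hence

$$\det D\Phi(c)=\frac{p^n}{N}\sum_j\prod_{i\ne j}c_i^q. \tag{2.2}$$

This polynomial is nonzero when exactly one coordinate vanishes. Consequently, preimages of null sets under $\Phi$ and $f$ are null.

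For the rest of this section, $n=2$ and $p\ge4$. We parametrize lines by $u=(c_3-c_2)/c_1$, so that $c$ is proportional to $(2,-1-u,-1+u)$. This is an affine change of the ratio used in [6]. The frame lines are $u=0,3,-3$, and the permutations are generated by $u\mapsto-u$ and $\sigma(u)=(3-u)/(1+u)$. From (2.1),

$$f(u)=\frac{3(c_3^p-c_2^p)}{2c_1^p-c_2^p-c_3^p}. \tag{2.3}$$

For odd $d$ this says that $f=-g$, where

$$g(u)=\frac{3\big((1+u)^p-(1-u)^p\big)}{2^{p+1}-(1+u)^p-(1-u)^p}.$$

For either parity, the triangle inequality gives $|f(u)|\le g(|u|)$ for complex $|u|\le1$.

**Lemma 2.1.** *The function $g$ maps $[0,1]$ increasingly onto $[0,3]$, and $\kappa(u)=ug'(u)/g(u)>1$ on $(0,1]$. It has a unique fixed point $u_*\in(0,1)$, and the $f$-orbit of every complex $u$ with $|u|<u_*$ tends to $0$. Moreover, $u_*>3/5$ for $p\ge5$, and $u_*\to1$ as $p\to\infty$.*

*Proof.* Expanding the reciprocal of the denominator as a geometric series shows that $g$ is, on $[0,1]$, an odd nonlinear power series with nonnegative coefficients. Thus $\kappa>1$ and $g(u)/u$ is strictly increasing. Since $g'(0)=3p/(2^p-1)<1$ and $g(1)=3$, the first two sentences follow.

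With $w=((1+u)/2)^p$ and $z=((1-u)/2)^p$ we have

$$g(u)=\frac{3(w-z)}{2-w-z}\le\frac{3w}{2-w}. \tag{2.4}$$

For fixed $u<1$ this tends to $0$ as $p\to\infty$. For $u=3/5$ and $p\ge5$ we have $w<1/3$, so $g(3/5)<3/5$. ∎

### 2.2 Proof of Convergence from Real Starting Vectors

Even orders are covered by [6, 12], so we consider odd ones.

**Theorem 2.2.** *Let $n=2$ and let $d\ge5$ be odd. Let $E_d$ be the set of unit vectors from which the power method converges to none of $v_1,v_2,v_3$.*

1. *$E_d$ is a Cantor set of Hausdorff dimension strictly between $0$ and $1$. In particular, it has measure zero.*
2. *$E_d$ is the boundary of each of the three regions of convergence in the unit circle.*
3. *As $d\to\infty$, $\ \dim_HE_d=\dfrac{\log2}{\log(2d/3)+o(1)}$.*

We will fold the circle by its symmetries and show that the folded map expands the coordinate $\log u$.

*Proof.* Each real line is equivalent under permutations to exactly one $u\in[0,1]$. On this interval $f$ induces

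$$h(u)=\begin{cases}g(u),&u\le u_1,\\ \sigma(g(u)),&u\ge u_1,\end{cases}\qquad\text{where } g(u_1)=1 .$$

The map $h$ increases from $0$ to $1$ and then decreases to $0$. Define $u_2\in(u_1,1)$ by $h(u_2)=u_*$, and put $J=[u_*,u_2]$. Points below $u_*$ tend to $0$, and points above $u_2$ are sent below $u_*$. So the points whose orbits do not tend to $0$ form the set

$$\Lambda=\{u:h^t(u)\in J\text{ for all }t\ge0\}.$$

The set $E_d$ is a disjoint union of twelve diffeomorphic copies of $\Lambda$.

Since $u_2<1$, the set $h^{-1}(J)$ consists of two disjoint closed intervals $I_1,I_2\subset J$, each mapped diffeomorphically onto $J$. In the coordinate $\log u$, the absolute derivative of $h$ is $\kappa$ on $I_1$. On $I_2$ it is

$$\kappa\cdot\frac{4g}{(1+g)(3-g)}\ge\kappa,$$

because $4g-(1+g)(3-g)=(g-1)(g+3)\ge0$. By compactness, both branches are uniformly expanding.

We now use the standard facts about two smooth expanding branches on disjoint intervals [8, Chapters 4 and 5]. The set $\Lambda$ is a Cantor set, the iterates have bounded distortion, and

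$$\frac{\log2}{\log b}\le\dim_H\Lambda\le\frac{\log2}{\log a} \tag{2.5}$$

whenever the absolute derivatives of the branches lie in $[a,b]$ with $a>1$. In particular, the dimension is positive.

By bounded distortion, each of the $2^t$ intervals of $h^{-t}(J)$ loses at least a fixed fraction of its length at the next level. Their total length is therefore at most $\gamma^t$ for some $\gamma<1$. By Hölder's inequality, the $s$-th powers of their lengths sum to at most $(2^{1-s}\gamma^s)^t$. This tends to $0$ for some $s<1$, which proves (1).

For (2), the regions are open and disjoint, so their boundaries lie in $E_d$. Conversely, every neighborhood of a point of $E_d$ contains an arc that some iterate maps onto a symmetric copy of $J$. It is thus enough to show that $J$ meets all three regions. Under $f$ we have $u_1\mapsto-1\mapsto3$. The two $h$-preimages of $u_1$ lie in $J$, and $f$ sends them to $-u_1$ and $-\sigma(u_1)$. By symmetry their orbits end at $-3$ and at $-\sigma(3)=0$.

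For (3), note that $u_*\le g\le\sigma(u_*)$ on $J$. So $u\to1$ and $g(u)\to1$ uniformly on $J$ as $p\to\infty$. By (2.4), $w\to1/2$, and

$$g'(u)=(1+o(1))\,\frac{6}{(2-w)^2}\cdot\frac{pw}{1+u}=(1+o(1))\,\frac{2p}3 .$$

As $|\sigma'(1)|=1$, both branches have absolute derivative $(1+o(1))2p/3$. Now apply (2.5). ∎

### 2.3 Proof of Convergence from Complex Starting Vectors

Over $\mathbb C$ the answer depends on $d$ modulo $3$. The *isotropic lines* are those spanned by $(1,\pm i)$. Their frame coordinates are proportional to $(1,\zeta,\zeta^2)$, with $\zeta$ a primitive cube root of unity.

**Theorem 2.3.** *Let $n=2$ and $d\ge5$. If $3\nmid d$, the orbit of almost every line in $\mathbb C^2$ converges to a frame line. If $3\mid d$, the isotropic lines form an attracting cycle of period two, and almost every orbit converges to a frame line or to this cycle.*

As in the work of Doyle and McMullen on symmetric iterations [7], the strategy is to follow the critical points. For a rational map of degree at least two, each attracting cycle attracts a critical point. If all critical points converge to attracting cycles, then the Julia set has area zero and every other point converges to an attracting cycle. See [11, Theorems 8.6 and 19.1] and [4, Section V.2].

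*Proof.* If $\Phi(c)=0$ and $c\neq 0$, the $c_i$ have equal moduli and sum zero. This happens only on the isotropic lines, and only when $3\mid p$. In that case we cancel common factors in (2.3) and ignore the countably many orbits that hit these lines. Wherever $\Phi\ne0$, formula (2.2) shows that the critical points of $f$ are the zeros of

$$W=(c_1c_2)^q+(c_1c_3)^q+(c_2c_3)^q,$$

a binary form of degree $2q$.

We first locate these zeros. For $0\le\varphi\le\pi/3$ let $R=2\cos\varphi\ge1$ and $c=(R,-e^{i\varphi},-e^{-i\varphi})$, so that $u=i\tan\varphi$. Then

$$W=1+2(-R)^q\cos q\varphi .$$

The sign of $W$ alternates at the points $j\pi/q$. So there is a zero in $(j\pi/q,(j+1)\pi/q)$ for each $0\le j<\lfloor q/3\rfloor$. Permuting coordinates gives $6\lfloor q/3\rfloor$ distinct, non-isotropic critical points.

On $H$, the form $W$ is a combination of monomials $e_2^ae_3^b$ in the elementary symmetric polynomials, with $2a+3b=2q$. Hence $a\equiv q\pmod 3$. Since $e_2$ vanishes on both isotropic lines, each of them is a zero of multiplicity at least $q\bmod3$. This accounts for all $2q$ zeros. There are three cases for the isotropic lines.

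- If $d\equiv2\pmod3$, they are not critical.
- If $d\equiv0\pmod3$, they are critical and $\Phi$ exchanges them. They form a superattracting cycle.
- If $d\equiv1\pmod3$, then $\deg f\le p-2$. So $f$ has at most $2q-4=6\lfloor q/3\rfloor$ critical points, and the isotropic lines are not among them.

It remains to show that the zeros $u=i\tan\varphi$ found above are attracted to $0$. At such a zero $|\cos q\varphi|\le1/2$, so $q\varphi\le(j+1)\pi-\pi/3$. Thus $\varphi\le\pi/3-\tau$, where $\tau=\pi/(3q)\le\pi/9$. By convexity of the tangent,

$$p\log R\ge p\int_0^\tau\tan\Big(\frac\pi3-t\Big)dt\ge\Big(\frac\pi3+\tau\Big)\tan\Big(\frac\pi3-\frac\tau2\Big).$$

The derivative of the right side has the sign of $\sin(2\pi/3-\tau)-\pi/3-\tau<0$. So the right side is at least $\frac{4\pi}9\tan\frac{5\pi}{18}>1.66$, and $R^{2p}>26$. By (2.3), $f(u)$ is purely imaginary and

$$|f(u)|=\frac{3|\sin p\varphi|}{R^p-(-1)^p\cos p\varphi}\le\frac3{\sqrt{R^{2p}-1}}<\frac35 .$$

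For $p\ge5$, Lemma 2.1 finishes the proof. For $p=4$ we use

$$f(it)=-i\,\frac{12t(1-t^2)}{15+6t^2-t^4},$$

which has modulus at most $\frac45|t|$ for real $|t|\le1$. ∎

## 3 Mercedes-Benz tensors in higher dimensions

We return to real starting vectors and general $n$.

**Theorem 3.1.** *The power method converges from almost every starting vector to some $\pm v_i$ in each of the following cases.*

1. *$d$ is even and $n+d\ge7$.*
2. *$n=3$ and $d\ge5$ is odd. Here a vector with leader $i$ converges to $v_i$, and a vector without a leader is sent to $0$ in at most two steps.*
3. *$n=4$ and $d$ is odd and sufficiently large.*

For odd $d$, let $P(n,d)$ be the probability that a uniformly random unit vector does not converge to $v_i$, where $i$ is its leader. It bounds the probability of missing the frame altogether. By Theorem 3.1, $P(3,d)=0$ for $d\ge5$.

**Theorem 3.2.** *There are absolute constants $C$ and $d_0$ with the following properties. For all $n\ge2$ and all odd $d\ge3$ we have $P(n,d)\le Ce^{-n/C}$. For all $n\ge2$ with $n\ne3$ and all odd $d\ge d_0$,*

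$$\left(\frac{1}{C\,d\min\{n,\log d\}}\right)^{\lceil n/2\rceil}\le P(n,d)\le\left(\frac{C}{d\min\{n,\log d\}}\right)^{\lceil n/2\rceil}.$$

Below, $C$ denotes an absolute constant that may change from line to line. We treat odd orders in Sections 3.1–3.4 and even orders in Section 3.5.

### 3.1 A Region of Convergence for Odd Order

Subtracting the mean in (2.1) can turn the smallest $c_i^p$ into the new leader. The next lemma shows that this never happens if the mean starts slightly below half of the maximum. Put

$$\varepsilon=\frac{\log p}p,\qquad\theta=\frac12-\varepsilon .$$

For even $p\ge2$ we have $\theta>1/7$.

**Lemma 3.3.** *Let $d\ge3$ be odd. If $c$ has leader $j$ and $\sum_ic_i^p\le\theta Nc_j^p$, then the power method converges from $c$ to $v_j$.*

*Proof.* Let $\delta=1/3$ if $p=2$, and $\delta=p^{-2/p}$ if $p\ge4$. We claim that

$$\delta^p+(1-\delta^p)\theta\le\frac\delta{1+\delta},\qquad p\delta^{p-1}(1+\delta)\le\frac89. \tag{3.1}$$

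For $p=2$, the first inequality reads $\theta\le5/32$, which holds, and the second is an equality. For $p\ge4$ we have $\delta=e^{-2\varepsilon}\ge1/2$. Then

$$\frac{\delta}{1+\delta}=\frac{1-\tanh\varepsilon}2\ge\theta+\frac\varepsilon2\ge\theta+p^{-2},\qquad p\delta^{p-1}(1+\delta)=\frac{1+1/\delta}{p}\le\frac34 .$$

Since $\Phi$ is even and homogeneous, we may scale each iterate so that $c_j=1$. For $y,b\in[0,1]$ we have $\max\{y,b\}\le b+(1-b)y$. So the hypothesis and (3.1) give

$$\frac1N\sum_i\max\{|c_i|,\delta\}^p\le\frac\delta{1+\delta}. \tag{3.2}$$

In particular $\mu\le\delta/(1+\delta)$, and the next iterate satisfies

$$-\delta\le c_i'=\frac{c_i^p-\mu}{1-\mu}\le c_i^p .$$

Therefore $j$ remains the leader and (3.2) is preserved. Let $\rho<1$ be the initial value of $\max_{i\ne j}|c_i|$. After $t$ steps, $|c_i|\le\max\{\delta,\rho^{p^t}\}$ for all $i\ne j$.

Once these coordinates lie in $[-\delta,\delta]$, the mean value theorem and (3.1) show that each step multiplies their mutual distances by at most $8/9$. Their sum is $-1$, so each tends to $-1/n$. ∎

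The proof also shows that accuracy $\eta\le 1/2$ is reached in $O\big(\log\frac{n}{\eta(1-\rho)}\big)$ steps, uniformly in $d$.

### 3.2 Proof of Theorem 3.2

A uniformly random direction in $H$ is given by $c_i=\gamma_i-\bar\gamma$, where the $\gamma_i$ are independent standard Gaussians with average $\bar\gamma$. Outside an event of probability at most $Ce^{-n/C}$, we have $\sum\gamma_i^2\le2N$, $|\bar\gamma|\le1$ and $\max|\gamma_i|\ge5$. The leader $j$, which exists almost surely, then has $|c_j|\ge4$. Thus

$$\sum_i(c_i/c_j)^p\le\sum_i(c_i/c_j)^2\le N/8<\theta N,$$

and Lemma 3.3 gives the first assertion.

Now let $p$ exceed a large absolute constant, let $N\ne4$, and put

$$k=\lfloor N/2\rfloor=\lceil n/2\rceil,\qquad L=\min\{N,\log p\}\ge3 .$$

As $N\le3k$, it suffices to show that $P(n,d)$ is within a factor $C^N$ of $(pL)^{-k}$.

**Reduction to a volume.** Let $Q=\{c\in H:c_1=1,\ |c_i|\le1\}$, with Lebesgue measure in the coordinates $c_2,\dots,c_{N-1}$. This measure is invariant under permutations of $c_2,\dots,c_N$. Let $A\subset Q$ be the set of points that do not converge to $v_1$. Integrating the Gaussian density along lines gives

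$$P(n,d)=N^{3/2}\pi^{-n/2}\,\Gamma(n/2)\int_A\|c\|^{-n}\,dc .$$

Write $y_i=c_i^p$. By Lemma 3.3, $A$ is contained, up to a null set, in

$$B=\Big\{c\in Q:\sum y_i>\theta N\Big\}.$$

On $B$ we have $N/7\le\|c\|^2\le N$. By Stirling's formula, $P(n,d)$ is within a factor $C^N$ of $\operatorname{vol}A$.

**Upper bound.** For $\lambda>0$,

$$\int_{-1}^1(e^{\lambda t^p}-1)\,dt=2\sum_{j\ge1}\frac{\lambda^j}{j!\,(pj+1)}\le\frac{4e^\lambda}{p\lambda}. \tag{3.3}$$

Suppose first that $N\ge\log p$, and take $\lambda=\log(p\log p)$. Then $\int_{-1}^1e^{\lambda t^p}dt\le6$, $\lambda\le2N$ and $\lambda\varepsilon\le2$. On $B$ we have $y_2+\dots+y_{N-1}>\theta N-2$. Markov's inequality gives

$$\operatorname{vol}B\le e^{-\lambda(\theta N-2)}6^{N}\le C^Ne^{-\lambda N/2}\le C^N(pL)^{-k}.$$

Suppose next that $N<\log p$, so that $N\varepsilon\le1/4$. At the cost of a factor $N2^N$ we may assume that

$$y_2,\dots,y_k\ \ge\ y_{k+1}\ \ge\ y_{k+2},\dots,y_N .$$

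Note that $k+1\le N-1$. We split this set into two parts.

Where $y_{k+1}\ge1/(4N)$, we have $e^{Ny_i}\le5(e^{Ny_i}-1)$ for $2\le i\le k+1$. Also $\theta N-2\ge k-3$. By Markov's inequality and (3.3) with $\lambda=N$, this part has volume at most

$$e^{-N(k-3)}\Big(\frac{20e^N}{pN}\Big)^k6^N\le C^N(pN)^{-k}.$$

Where $y_{k+1}<1/(4N)$, put $s=N(y_{k+1}+\varepsilon)<1/2$. The inequality defining $B$ implies

$$\sum_{i=2}^k(1-y_i)<k-\frac N2+s .$$

This is impossible for odd $N$. For even $N$ we have $k\ge3$, and $(y_2,\dots,y_k)$ lies in a simplex of volume $s^{k-1}/(k-1)!\le s^2/(k-1)!$. On this simplex $y_i>1/2$, so $|dc_i/dy_i|\le2/p$ for each of the two signs of $c_i$. This part therefore has volume at most

$$2^N\Big(\frac4p\Big)^{k-1}\frac{N^2}{(k-1)!}\int_{-1}^1(t^p+\varepsilon)^2dt\le C^N(pN)^{-k},$$

because the integral is at most $C/p$.

**Lower bound.** We construct starting vectors whose leader changes at the first step. Let $m=k+1+\lfloor N/\log p\rfloor$ and $l=N-m$. Since $N\ne4$ and $p$ is large,

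$$\frac mN\ge\frac12+\frac1{2L},\qquad l>\frac N4 .$$

In particular $l\ge2$, unless $N=3$, in which case $m=2$.

For $2\le i\le m$, choose $c_i$ with sign $(-1)^{i-1}$ and $1-1/(4pL)\le|c_i|<1$. Then $c_1+\dots+c_m$ is within $N/(4pL)$ of $0$ if $m$ is even, and of $1$ if $m$ is odd. The other $l$ coordinates must have average $a=-(c_1+\dots+c_m)/l$, and $|a|\le5/8$. Take

$$c_{m+j}=a+z_j-z_{j-1}\quad(1\le j\le l),\qquad z_0=z_l=0,\quad|z_j|\le\tfrac1{16}.$$

These coordinates have absolute value at most $3/4$. Since $(4pL)^{N/\log p}\le e^{2N}$, the resulting subset of $Q$ has volume

$$(4pL)^{-(m-1)}8^{-(l-1)}\ge C^{-N}(pL)^{-k}.$$

On this subset $y_i\ge1-1/(4L)$ for $i\le m$, and $y_i\le(3/4)^p\le1/(4L)$ for $i>m$. Hence $\frac12+\frac1{4L}\le\mu\le\frac56$, and

$$0<\Phi(c)_i\le\frac12-\frac1{4L}\quad(i\le m),\qquad|\Phi(c)_i|\ge\frac12\quad(i>m).$$

So for almost every such $c$, the vector $\Phi(c)$ has a leader $j>m$. Using $L\le\log p$, we obtain

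$$\frac1N\sum_i\Big(\frac{\Phi(c)_i}{\Phi(c)_j}\Big)^p\le\frac lN+\Big(1-\frac1{2L}\Big)^p\le\frac12-\frac1{2L}+e^{-p/(2L)}\le\theta .$$

By Lemma 3.3 the limit is $v_j\ne v_1$. ∎

### 3.3 Proof of Convergence in Dimension Three

Let $n=3$ and let $p\ge4$ be even. Write

$$c=(x+y+z,\ x-y-z,\ -x+y-z,\ -x-y+z).$$

We have $c_1^2-c_2^2=4x(y+z)$, and similarly for $c_3$ and $c_4$. So $1$ is the leader exactly when $x,y,z$ are nonzero and have the same sign. By symmetry, a leader exists exactly when $xyz\ne0$. If, say, $z=0$, then $\Phi(c)$ is a multiple of $(1,-1,-1,1)$, and $\Phi^2(c)=0$.

It remains to treat $x,y,z>0$. Let $x',y',z'$ be the corresponding coordinates of $\Phi(c)$, and let $\psi(t)=\frac12\big((t+z)^p-(t-z)^p\big)$. Then

$$x'+y'=\tfrac12(c_1^p-c_4^p)=\psi(x+y),\qquad x'-y'=\tfrac12(c_2^p-c_3^p)=-\psi(x-y).$$

The polynomial $\psi$ is odd, with positive coefficients in degrees $1,3,\dots,p-1$. Thus $\psi(t)/t$ is strictly increasing for $t>0$, and

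$$\frac{|x'-y'|}{x'+y'}\le\frac{|x-y|}{x+y}<1,$$

with equality on the left only when $x=y$. The same holds for the other two pairs.

So the positive orthant is invariant, and the maximum $V$ of the three ratios decreases strictly unless $x=y=z$. For $a<1$, the set $\{V\le a\}$ is a compact set of lines in this orthant. Any limit point $\ell$ of an orbit satisfies $V(f(\ell))=V(\ell)$, and so it is the line $x=y=z$. This is the line of $v_1$, which proves Theorem 3.1(2). ∎

### 3.4 Proof of Convergence in Dimension Four

Let $n=4$ and let $p$ be even and large. We will show that $f$ expands a logarithmic volume wherever Lemma 3.3 does not apply. This volume has infinite total mass, so a further argument is needed for orbits on which two coordinates come very close.

Discard the null set of orbits that meet a hyperplane $c_i=\pm c_j$. Normalize lines by $\|c\|_\infty=1$. Let $K$ be the set of lines with distinct coordinates for which at least three of the $c_i^p$ exceed $1/10$. Since $5\theta>2.3$, Lemma 3.3 shows that an orbit that leaves $K$ converges to a frame vector. We must prove that the set $E$ of lines whose whole orbit lies in $K$ is null.

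**The shape of $K$.** Three coordinates have absolute value at least $0.99$, and they cannot all have the same sign. After a permutation and a change of sign, $c_1>\dots>c_5$, with $c_1,c_2\ge0.99$, $c_5\le-0.99$ and $c_1^p,c_2^p,c_5^p>1/10$. Then $-1.01\le c_3+c_4\le-0.98$, so

$$c_4\le-0.49,\qquad-0.51\le c_3\le0.02. \tag{3.4}$$

**Expansion of volume.** Let $\Delta(c)$ be the product of the four gaps between consecutive coordinates of $c$, taken in increasing order. The measure $dc/\Delta(c)$ on $H$ is invariant under scaling. It is therefore the product of $d\log\|c\|$ and a measure $\omega$ on lines with distinct coordinates. For each ordering of the coordinates, $\omega$ is a constant multiple of Lebesgue measure in the logarithms of three gap ratios. As $\Phi$ is homogeneous of degree $p$, the Jacobian of $f$ with respect to $\omega$ is

$$\frac{|\det D\Phi(c)|\,\Delta(c)}{p\,\Delta(\Phi(c))}. \tag{3.5}$$

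In (2.2), the $j$-th summand equals $(c_1c_2c_4c_5)^q(c_3/c_j)^q$. By (3.4), for $j\neq 3$ the factor $(c_3/c_j)^q$ is either nonnegative or at most $0.52^q$ in absolute value. Hence

$$|\det D\Phi(c)|\ge p^4|c_4|^q/C\qquad\text{on }K.$$

For distinct points on a line, the path through them in increasing order is a minimum spanning tree, also when lengths are replaced by their logarithms. So $\Delta(\Phi(c))$ is at most the product of the edge lengths of the path $c_1^p,c_2^p,c_5^p,c_4^p,c_3^p$. This gives

$$\Delta(\Phi(c))\le p(c_1-c_2)\cdot\min\{1,p(c_4-c_5)\}\cdot|c_4|^q\min\{1,p(c_3-c_4)\}.$$

By (3.4), $c_2-c_3\ge0.97$, and one of $c_3-c_4$ and $c_4-c_5$ is at least $0.24$. Thus $\Delta(\Phi(c))\le Cp^2|c_4|^q\Delta(c)$, and (3.5) is at least $p/C$ on $K$.

**Counting preimages.** Let $z\in H$ have distinct coordinates. A preimage of its line can be scaled so that $\Phi(c)=\pm z$, and it suffices to count solutions of $\Phi(c)=z$. These have the form $c_i=\eta_i(z_i+\mu)^{1/p}$ with signs $\eta_i$, where $\mu$ is a zero of $\sum_i\eta_i(z_i+\mu)^{1/p}$. The derivative of this sum is a constant multiple of

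$$\int_0^\infty e^{-\mu t}\,t^{-1/p}\sum_i\eta_ie^{-z_it}\,dt .$$

A nontrivial combination of five real exponentials has at most four real zeros, and a Laplace transform has no more zeros than the transformed function has sign changes [14, Part V, Chapter 1]. By Rolle's theorem, there are at most five values of $\mu$ for each choice of signs. So the number of preimages is bounded independently of $p$.

The change of variables formula now gives an absolute constant $C_1$ such that, for every measurable set $A$,

$$\omega(K\cap f^{-1}A)\le\frac{C_1}p\,\omega(A),\qquad\text{and hence}\qquad\omega(E\cap f^{-t}A)\le\Big(\frac{C_1}p\Big)^t\omega(A). \tag{3.6}$$

**Close coordinates.** Define the depth of a line by $D(c)=-\log\min_{i\ne j}|c_i-c_j|$, still with $\|c\|_\infty=1$. For $M\ge1$ we have $\omega\{D\le M\}\le CM^3$. On this set, $\omega$ has density at most $Ce^{4M}$ with respect to the uniform measure.

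On $K$, any two coordinates include one of absolute value at least $0.49$. Therefore

$$|c_i^p-c_j^p|\ge3^{-p}\,|c_i-c_j|\,|c_i+c_j| ,$$

while $\|\Phi(c)\|_\infty\le1$. Let $A_M$ be the set of lines in $K$ with $D(c)\le M$ and $D(f(c))>6M$. On $A_M$, some $|c_i+c_j|$ is at most $3^pe^{-5M}$. It follows that

$$\omega(A_M)\le C3^pe^{-M}.$$

Assume $p>216C_1$, and consider the lines in $E$ with $D\le M$. Those satisfying $D(f^t(c))\le6^tM$ for all $t$ form a null set, since (3.6) bounds its measure by $C(216C_1/p)^tM^3$ for every $t$. Each remaining line has $f^t(c)\in A_{6^tM}$ for some $t$. By (3.6),

$$\omega(E\cap\{D\le M\})\le C3^p\sum_{t\ge0}e^{-6^tM}.$$

As $M\to\infty$, the left side increases to $\omega(E)$ and the right side tends to $0$. Since $\omega$ has positive density, $E$ is null. This proves Theorem 3.1(3). ∎

### 3.5 Proof of Convergence for Even Order

This case combines known tools: monotone ascent for convex forms [9], convergence for analytic objectives [1], and avoidance of unstable fixed points [10]. The description of the stable fixed points is that of [16]. We include a short proof of the strict instability that we need.

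Here $p$ is odd and $(N,p)\ne(3,3)$. The function $F(c)=\sum c_i^d$ is convex on $H$, and its gradient $d\,\Phi$ vanishes only at $0$. For a unit vector $c$ with next iterate $c'$,

$$F(c')-F(c)\ge\frac d2\|\Phi(c)\|\,\|c'-c\|^2\ge\frac12\|\operatorname{grad}F(c)\|\,\|c'-c\|,$$

where $\operatorname{grad}$ is the gradient along the sphere. By [1, Theorem 3.2], a bounded sequence converges if an analytic function increases at each step by at least a fixed multiple of gradient norm times step length, and increases strictly whenever the sequence moves. We apply this to $F(c)\big(1-\frac d2(\|c\|^2-1)\big)$, whose gradient on the sphere is $\operatorname{grad}F$. Thus every orbit converges to a fixed point.

Let $\Phi(c)=\lambda c$, where necessarily $\lambda>0$, and suppose that $c$ is not on a frame line. All $c_i$ are roots of $G(t)=t^p-\lambda t-\mu$, which has at most three real roots. The derivative of the iteration at $c$ is symmetric and positive semidefinite, with quadratic form $\frac p\lambda\sum c_i^{p-1}\xi_i^2$ on $H\cap c^\perp$. We claim that it has an eigenvalue above $1$. Equivalently, $\sum G'(c_i)\xi_i^2>0$ for some $\xi\in H\cap c^\perp$.

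Scale and reorder so that $c_1=1=\|c\|_\infty$, and let $-\beta=\min c_i$. Then $\lambda=\chi(\beta)\le1$, where

$$\chi(t)=\frac{1+t^p}{1+t}=1-t(1-t)(1+t^2+\dots+t^{p-3}).$$

So $G'(1)>0$. If the value $1$ is repeated, we take for $\xi$ the difference of the two corresponding coordinate vectors. Otherwise $c$ takes three values, since it is not on a frame line. Then $G'(-\beta)>0$, and the same choice works if $-\beta$ is repeated.

We are left with $c=(1,-\tau,\dots,-\tau,-\beta)$, where $0\le\tau=(1-\beta)/(N-2)<\beta$ and $\chi(\tau)=\lambda=\chi(\beta)$. Suppose that $\beta<1$. Then $0<\tau(1-\tau)\le\beta(1-\beta)$, strictly if $N>3$. The last factor in $\chi$ is nondecreasing, and strictly increasing if $p>3$. This contradicts $\chi(\tau)=\chi(\beta)$. Hence $c=(1,0,\dots,0,-1)$ and $\lambda=1$. The vector $\xi=(1,-\frac2{N-2},\dots,-\frac2{N-2},1)$ gives

$$\sum G'(c_i)\xi_i^2=2(p-1)-\frac4{N-2}>0,$$

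which proves the claim.

In a small chart around such a fixed point, let $U\neq 0$ be the sum of the eigenspaces with eigenvalues above $1$. Suppose the difference of two points has $U$-component at least as long as its $U^\perp$-component. One step of the iteration preserves this property and enlarges the $U$-component by at least a fixed factor above $1$. So the points whose orbits stay in the chart meet each translate of $U$ at most once, and they form a null set by Fubini's theorem.

Countably many such charts cover the fixed points off the frame lines, and preimages of null sets are null. Almost every orbit therefore converges to some $\pm v_i$. This proves Theorem 3.1(1). ∎
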